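\documentclass[leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}

\title{Sharp worst-case bounds for the inner and outer iterations of
matrix-free Jacobi--Davidson type GSVD methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross-product free Jacobi--Davidson method of Huang and Jia computes the
generalized singular value decomposition (GSVD) component of $(A,B)$ closest to
a target $\tau$ by inner iterations with shifted matrices $A^TA-\theta^2B^TB$.
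We determine the worst-case cost of this design in exact arithmetic and
unrestricted dimension, when $A$ and $B$ are available only through products.
Let $\kappa$ be the condition number of $[A^T,\tau B^T]^T$ and $\delta$ the
relative gap. To reduce the error in an interior generalized singular vector
from a fixed level to $\eps$, a deterministic method of this design needs
$\Omega(\kappa^2\delta^{-1}\log(1/\eps))$ inner iterations or
$\Omega(\kappa\delta^{-1}\log(1/\eps))$ outer iterations. This holds for all
choices of real shifts, extraction, restarting and stopping criteria. For one
prescribed shift it also holds for randomized methods. Both alternatives are
attained, the second without any inner iterations. Hence up to $\kappa$ shifted
inner iterations per outer iteration save at most a constant factor of the outer
iterations in the worst case. We also obtain the sharp trade-off for
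deterministic methods that may mix shifted inner iterations with definite ones.
\end{abstract}

\noindent\textbf{Key words.} generalized singular value decomposition,
Jacobi--Davidson method, correction equation, inner iteration, outer iteration,
lower bound

\medskip
\noindent\textbf{AMS subject classifications.} 65F15, 65F10, 15A18, 68Q17

\section{Introduction}\label{sec:intro}

The generalized singular value decomposition (GSVD), due to Van Loan
\cite{vanloan} and to Paige and Saunders \cite{paige}, diagonalizes two matrices
with a common right factor. For large matrices one computes only a few of its
components, usually by two nested iterations. This paper asks how much work can
be moved from the outer iteration to the inner one, and at what price.

Let $A\in\R^{m\times n}$ and $B\in\R^{p\times n}$ have no common null vector. A
GSVD component $(\alpha,\beta,u,v,x)$ satisfies
\[
 Ax=\alpha u,\qquad Bx=\beta v,\qquad \beta A^Tu=\alpha B^Tv,
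\]
where $\alpha^2+\beta^2=\|u\|=\|v\|=1$. We seek the component whose generalized
singular value $\sigma=\alpha/\beta$ is closest to a target $\tau>0$. Replacing
$B$ by $\tau B$, we assume throughout that $\tau=1$, and we put
\[
 H=A^TA-B^TB,\qquad M=A^TA+B^TB .
\]
Then $Hx=\mu Mx$ with $\mu=\alpha^2-\beta^2$. Two numbers govern the cost. One is
the condition number $\kappa$ of the stacked matrix $[A^T,B^T]^T$, so that $M$
has condition number $\kappa^2$. The other is the distance $\delta$ from zero to
the unwanted eigenvalues of $(H,M)$. When $\delta$ is small, it is to first order
the relative distance from the target to the unwanted generalized singular
values.

The available methods differ in their inner iterations. The generalized Davidson
method of Zwaan and Hochstenbach \cite{zwaan} has none. The joint
bidiagonalization (JBD) method of Zha \cite{zha} solves least squares problems
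with the stacked matrix, which amounts to iterating with the definite matrix $M$.
Both were designed for extreme components. Jacobi--Davidson (JD) methods for the
GSVD, introduced by Hochstenbach \cite{hochstenbach}, can aim at interior ones.
In the cross-product free version CPF-JDGSVD of Huang and Jia \cite{hj}, the inner
iterations apply MINRES to the correction equation
\begin{equation}\label{eq:corr}
 (I-\tilde y\tilde x^T)(A^TA-\theta^2B^TB)(I-\tilde x\tilde y^T)t=-r,
 \qquad \tilde y=M\tilde x .
\end{equation}
Here $\tilde x$ is the current approximation, $r$ is its residual, and $\theta$ is
the target or a Ritz value. Later harmonic and refined variants \cite{hj2,hj3}
change the extraction and keep this equation.

Theorem~3.1 of \cite{hj} bounds the asymptotic condition number of
\eqref{eq:corr}. For $\sigma=1$ the bound is $\kappa^2/\delta$. The equation is
indefinite for interior $\sigma$, so the standard estimate for the number of
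MINRES steps is also of order $\kappa^2/\delta$. The experiments in \cite{hj}
often show thousands of inner iterations per outer iteration, although the
stopping criteria, which follow Jia and Li \cite{jiali}, ask for only low
accuracy. One may hope to remove the square by better shifts, by a better
extraction, by recycling inner Krylov subspaces, or by accepting moderately more
outer iterations.

The lower bounds known to us do not decide this. Nemirovsky \cite{nemirovsky}
proved the optimality of Krylov methods among deterministic algorithms for a
single linear system. Derezi\'nski, Epperly and Meyer \cite{dem}, building on
Chewi et al.\ \cite{chewi}, showed that randomized algorithms also need a number
of products proportional to the condition number times $\log(1/\eps)$, and Shamir
\cite{shamir} gave a short proof. Such results apply to one equation whose
coefficient matrix is the only source of information. A JD method also multiplies
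by $A$ and $B$ separately and changes its shift. These operations matter:
$\OO(\kappa\delta^{-1}\log(1/\eps))$ separate products solve the whole problem;
see Section~\ref{sec:sharp}. Accordingly, the query bound of \cite{qpsvt} for
quantum estimation of generalized singular values is linear in $\kappa$. Kovalev
and Borodich \cite{kovalev} count different oracles separately for saddle point
problems and obtain a threshold for each count. Here either count can be made
small, and the question is whether both can.

In this paper we prove that they cannot. If a deterministic matrix-free method
with shifted inner iterations reduces the error from $\eps_0$ to $\eps$, then in
the worst case its total numbers of inner and outer iterations satisfy
\begin{equation}\label{eq:main}
 I_{in}+\kappa I_{out}\ \ge\ \frac{\kappa^2}{1350\,\delta}\,
 \ln\frac{\eps_0}{4\eps}.
\end{equation}
Here $\kappa\ge20$, $\delta\le1/100$ and $\eps_0\le1/20$, the arithmetic is exact,
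and the dimension is unrestricted. For $\eps_0=1/20$ and small $\eps$, each term
on the left suffices on its own, up to a constant factor. So the square can be
avoided only by taking, up to a constant factor, as many outer iterations as an
optimal method without inner iterations. For a prescribed shift we extend
\eqref{eq:main} to randomized methods. For deterministic methods we also allow
definite inner iterations, as in JBD, and show that mixing the two kinds gains at
most a constant factor over the better one.

Our examples are chains along which information travels slowly. Chains and the
resisting oracle that hides them are standard \cite{nemirovsky,carmon}. Links that
block one oracle appear in Arjevani and Shamir \cite{arjevani}, and paths that
delay one appear in Scaman et al.\ \cite{scaman}. The new ingredient is a link
built from the polar decomposition $D=PQ$ of a difference matrix. The dense factor
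$Q$ appears in $A^TA$ and $B^TB$ and keeps the gap large. In one shifted matrix,
chosen at will, it cancels and leaves a banded matrix. The links can therefore be
fitted to the shifts while the method runs.

Section~\ref{sec:model} defines the problems and the methods.
Section~\ref{sec:pairs} constructs the matrix pairs, Section~\ref{sec:lower}
proves the lower bounds, and Section~\ref{sec:sharp} shows that they are sharp.
Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the $2$-norm. For positive definite $G$ we put
$\|z\|_G^2=z^TGz$ and $\sin\angle_G(z,x)=\min_c\|x-cz\|_G/\|x\|_G$, and we omit
the subscript when $G=I$.

\section{Inner-outer iteration methods}\label{sec:model}

Fix $\kappa\ge20$, $0<\delta\le1/100$ and $0<\eps_0\le1/20$. We call a triple
$(A,B,x_0)$ \emph{admissible} if
\begin{itemize}
\item[(a)] $\kappa^{-2}I\preceq M\preceq I$;
\item[(b)] $(H,M)$ has a simple eigenvalue $\mu$ with $|\mu|\le\delta/20$, and its
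other eigenvalues have modulus at least $\delta$;
\item[(c)] the eigenvector $x$ for $\mu$ satisfies $\sin\angle_M(x_0,x)\le\eps_0$.
\end{itemize}

A \emph{method} is given the dimensions, the three parameters and $x_0$. It has a
block size $s\ge1$ that does not depend on the dimensions. Each \emph{outer
iteration} has two stages.
\begin{enumerate}
\item The method submits up to $s$ vectors and receives their products with $A$
and $B$. It then submits up to $s$ vectors to each of $A^T$ and $B^T$ and receives
the products.
\item The method selects a real pair $(a,b)\ne(0,0)$, which fixes
$S=aA^TA+bB^TB$, and performs zero or more \emph{inner iterations}. In each one it
submits up to $s$ vectors and receives their products with $S$.
\end{enumerate}
Finally it returns a vector $\tilde x\ne0$. Every choice, including when to stop,
may depend on everything received so far. All other computation and storage are
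free.

An outer iteration, together with its inner iterations, is \emph{shifted} if
$ab\le0$ and \emph{definite} if $ab>0$. In the shifted case $S$ is a multiple of
$A^TA-\theta^2B^TB$ for some $\theta\ge0$, or of $B^TB$. If the $i$th outer
iteration has $k_i$ inner iterations, we define the weighted count
\begin{equation}\label{eq:Gamma}
 \Gamma=\frac{I_{out}}{\kappa}+\sum_{i\ \mathrm{shifted}}\frac{k_i}{\kappa^2}
 +\sum_{i\ \mathrm{definite}}\min\Big\{\frac{k_i}{\kappa},1\Big\}.
\end{equation}

CPF-JDGSVD with unpreconditioned MINRES has this form, with $s=1$ and only shifted
iterations. In the first stage it multiplies the new basis vector by $A$ and $B$
and then forms $A^T\tilde u$ and $B^T\tilde v$. The projectors in \eqref{eq:corr}
are then known, so a MINRES step is one inner iteration. Its use of $\|A\|_1$ and
$\|B\|_1$ is dealt with in Corollary~\ref{cor:cpf}. The variants in
\cite{hj2,hj3} that do not factorize $B^TB$ fit in the same way.

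The model does not include preconditioners computed from the entries of $A$ and
$B$. Also, an inner iteration returns only $Sz$, which is all that MINRES uses. A
step that makes separate use of $Az$ or $Bz$, as in the augmented equation of
\cite{hochstenbach}, counts as an outer iteration.

\section{A family of hard matrix pairs}\label{sec:pairs}

Put
\[
 L=\lfloor\kappa/10\rfloor,\qquad \eta=6\delta/L .
\]
Then $L\ge2$, $L\ge\kappa/15$ and $\eta L\le0.06$.

\subsection{Cells}

A \emph{cell} has a length $\ell\in\{1,L\}$, a parameter $t\in[-1,1]$, node
variables $f$ and edge variables $g$. We write $r=e^{-\eta\ell}\in[0.94,1]$. There
are two kinds.

A \emph{slow cell} has $\ell=1$, $f=(f_0,\dots,f_L)^T$ and $g=(g_1,\dots,g_L)^T$.
Let $\zeta=(1,L^{-1/2},\dots,L^{-1/2},r)^T$, indexed like $f$, and define
$D\in\R^{L\times(L+1)}$ by
\[
 (Df)_i=L^{-1/2}\Big(\frac{f_{i-1}}{\zeta_{i-1}}-\frac{f_i}{\zeta_i}\Big),
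 \qquad i=1,\dots,L .
\]
Set $P=(DD^T)^{1/2}$, $Q=P^{-1}D$ and $\omega(f)=L^{-2}\|f\|^2$.

A \emph{gate} has $\ell=L$, $f=(f_0,f_1,f_2,f_3)^T$ and $g\in\R^3$. Set
$\zeta=(1,\sqrt L,\sqrt L,r)^T$, $P=I$,
\[
 Qf=\Big(f_0-\frac{f_1}{\sqrt L},\ \frac{f_1-f_2}{2L},\
 \frac{f_2}{\sqrt L}-\frac{f_3}{r}\Big)^T,\qquad
 \omega(f)=\frac{\|f\|^2}{L^2}-(1-t^2)(Qf)_2^2 .
\]

A cell of either kind carries the quadratic forms
\begin{equation}\label{eq:forms}
 \cA=\|Pg+(1+t)Qf\|^2+\omega(f),\qquad \cB=\|Pg-(1-t)Qf\|^2+\omega(f).
\end{equation}
They will be its contributions to $A^TA$ and $B^TB$. With $\pi=Pg+tQf$ we have
\begin{equation}\label{eq:sumdiff}
 \cA-\cB=4\pi^TQf,\qquad \cA+\cB=2\big(\|\pi\|^2+\|Qf\|^2+\omega(f)\big).
\end{equation}

The parameter $t$ produces two cancellations. In a slow cell, $PQ=D$ and
$\|Pg\|=\|D^Tg\|$ give
\begin{equation}\label{eq:slow}
 (1-t)^2\cA-(1+t)^2\cB=4(1-t^2)\,g^TDf-4t\big(\|D^Tg\|^2+L^{-2}\|f\|^2\big).
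\end{equation}
This form couples only variables whose indices differ by at most one. In a gate,
\begin{equation}\label{eq:gate}
 (1-t)\cA+(1+t)\cB=2\|g\|^2+2(1-t^2)\big((Qf)_1^2+(Qf)_3^2\big)+2L^{-2}\|f\|^2 .
\end{equation}
This form does not couple $\{f_0,f_1\}$ to the other variables.

Every nonzero $(a,b)$ with $ab\le0$ is a multiple of $((1-t)^2,-(1+t)^2)$ for some
$t\in[-1,1]$. Every $(a,b)$ with $ab>0$ is a multiple of $(1-t,1+t)$ for some such
$t$. We call the corresponding slow cell or gate \emph{matched} to
$S=aA^TA+bB^TB$.

\begin{proposition}\label{prop:cell}
In every cell the null space of $Q$ is spanned by $\zeta$, and
\begin{gather}
 \|P\|\le2,\qquad \|Q\|\le2,\qquad \|P^{-1}\|^2\le2L^2,\qquad
 2\ell\le\|\zeta\|^2\le3\ell,\label{eq:c1}\\
 \tfrac12L^{-2}\|f\|^2\le\omega(f)\le L^{-2}\|f\|^2,\qquad
 \omega(\zeta)=L^{-2}\|\zeta\|^2 .\label{eq:c2}
\end{gather}
If $f_{\rm last}$ denotes the last node variable, then
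\begin{equation}\label{eq:c3}
 |f_{\rm last}-rf_0|\le3\sqrt\ell\,\|Qf\|,\qquad \|f-f_0\zeta\|\le3\ell\,\|Qf\| .
\end{equation}
\end{proposition}

\begin{proof}
The null space and the bounds on $\|\zeta\|$ are read off from the definitions. So
is \eqref{eq:c2}, because $(Qf)_2^2\le(f_1^2+f_2^2)/(2L^2)$ in a gate.

In a slow cell, $D$ is the first difference matrix times a diagonal matrix of norm
at most one. Hence $\|P\|=\|D\|\le2$. Moreover,
\[
 \|D^Tg\|^2\ge g_1^2/L+\sum_{i<L}(g_{i+1}-g_i)^2 .
\]
The Cauchy--Schwarz inequality gives $g_i^2\le2L\|D^Tg\|^2$ for each $i$, and so
$\|P^{-1}\|^2\le2L^2$. The rows of $Q$ are an orthonormal basis of $\zeta^\perp$.
Thus $\|Q\|=1$, and $\|Qf\|=\|w\|$, where $w$ is the projection of $f$ onto
$\zeta^\perp$. We have $f_L-rf_0=w_L-rw_0$ and $f-f_0\zeta=w-w_0\zeta$. These have
norms at most $\sqrt2\|w\|$ and $2\|w\|$, which proves \eqref{eq:c3}.

In a gate, $\|Q\|_F^2=1+2/L+1/(2L^2)+r^{-2}\le4$. With $q=Qf$, substitution gives
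\[
 f-f_0\zeta=-\big(0,\ \sqrt Lq_1,\ \sqrt Lq_1+2Lq_2,\
 r(q_1+2\sqrt Lq_2+q_3)\big)^T .
\]
The square of the last entry is at most $(4L+2)\|q\|^2\le9L\|q\|^2$. The squared
norm of the vector is at most $(4L^2+6L+2)\|q\|^2\le9L^2\|q\|^2$.
\end{proof}

\subsection{Conditioning and gap}

A \emph{chain} is a sequence of cells $1,\dots,J$ in which the last node of each
cell is identified with the first node of the next. The end nodes of cell $j$ are
the \emph{joints} $h_{j-1}$ and $h_j$. From now on $z=(f,g)$ collects all the
variables of the chain, $z^{(j)}=(f^{(j)},g^{(j)})$ is its restriction to cell $j$,
and a subscript $j$ on $P,Q,\zeta,\omega,\pi,\cA,\cB,\ell$ refers to that cell. Put
$T_j=\ell_1+\dots+\ell_j$ and $T_0=0$.

The forms \eqref{eq:forms} are positive definite. Identifying them with their
matrices, we define the pair of the chain by
\[
 Az=\tfrac17\big(\cA_j^{1/2}z^{(j)}\big)_{j=1}^J,\qquad
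 Bz=\tfrac17\big(\cB_j^{1/2}z^{(j)}\big)_{j=1}^J .
\]
Each row of $A$ or $B$ belongs to one cell and involves only the variables of that
cell. Let $\xi$ be the node vector with $\xi^{(j)}=e^{-\eta T_{j-1}}\zeta_j$. These
prescriptions agree at the joints.

\begin{proposition}\label{prop:gap}
The pair of any chain satisfies {\rm(a)} and {\rm(b)} with $\mu=0$ and $x=(\xi,0)$.
If the column of $h_0$ is deleted from $A$ and $B$, then {\rm(a)} still holds and all
eigenvalues of $(H,M)$ have modulus at least $\delta$.
\end{proposition}

\begin{proof}
By \eqref{eq:sumdiff}, \eqref{eq:c1}, \eqref{eq:c2} and the inequality
$\|Pg\|^2\le2\|\pi\|^2+2\|Qf\|^2$ in each cell,
\[
 \frac{\|z^{(j)}\|^2}{2L^2}\le\cA_j+\cB_j\le16\|g^{(j)}\|^2+\frac{49}2\|f^{(j)}\|^2 .
\]
An edge lies in one cell and a node in at most two. Summing over $j$ gives
$(98L^2)^{-1}I\preceq M\preceq I$. This implies (a) for $M$ and for its principal
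submatrices.

Define $\bQ f=(Q_jf^{(j)})_j$, and let $G$ be the matrix of the form
$\|\bQ f\|^2+\sum_j\omega_j(f^{(j)})$. The change of variables
$(f,g)\mapsto(f,\pi)$ is invertible. By \eqref{eq:sumdiff}, it shows that $(H,M)$
has the same eigenvalues as
\begin{equation}\label{eq:dilation}
 \begin{bmatrix}0&\bQ G^{-1/2}\\ G^{-1/2}\bQ^T&0\end{bmatrix}.
\end{equation}
We claim the Hardy type inequality
\begin{equation}\label{eq:hardy}
 \|\bQ f\|^2\ge\delta^2f^TGf\qquad\text{whenever } h_0=0 .
\end{equation}
The matrix $\bQ$ has one more column than it has rows, and $\bQ\xi=0$. By
\eqref{eq:hardy} and the Courant--Fischer theorem, $\bQ G^{-1/2}$ has full row rank
and its singular values are at least $\delta$. So \eqref{eq:dilation} has a simple
zero eigenvalue and no other eigenvalue in $(-\delta,\delta)$. The null vector has
$f=\xi$ and $\pi=0$, and hence $g=0$. If $h_0$ is deleted, then $\bQ$ is square and
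\eqref{eq:hardy} gives the second assertion.

It remains to prove \eqref{eq:hardy}. Put $E_j=\|Q_jf^{(j)}\|$ and
$c_{ji}=e^{-\eta(T_{j-1}-T_i)}$ for $i<j$. Iterating the first bound in
\eqref{eq:c3} from $h_0=0$ gives
\[
 |h_{j-1}|\le3\sum_{i<j}c_{ji}\sqrt{\ell_i}\,E_i .
\]
All lengths are at most $L$, so comparison with an integral shows that
$\sum_{i<j}\ell_ic_{ji}$ and $\sum_{j>i}\ell_jc_{ji}$ are both at most
$e^{\eta L}/\eta\le1.07/\eta$. By the Cauchy--Schwarz inequality,
\[
 \sum_j\ell_jh_{j-1}^2\le9\,\frac{1.07}{\eta}\sum_j\ell_j\sum_{i<j}c_{ji}E_i^2
 \le9\Big(\frac{1.07}{\eta}\Big)^2\|\bQ f\|^2 .
\]
The second bound in \eqref{eq:c3} gives
$\|f^{(j)}\|\le\sqrt{3\ell_j}\,|h_{j-1}|+3LE_j$. Since $3L\le0.18/\eta$,
\[
 \Big(\sum_j\|f^{(j)}\|^2\Big)^{1/2}
 \le\frac{3\sqrt3\cdot1.07+0.18}{\eta}\,\|\bQ f\|\le\frac{5.8}{\eta}\,\|\bQ f\| .
\]
With \eqref{eq:c2} and $\eta L=6\delta$, this yields
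$f^TGf\le\big(1+(5.8/6)^2\delta^{-2}\big)\|\bQ f\|^2\le\delta^{-2}\|\bQ f\|^2$.
\end{proof}

Proposition~\ref{prop:gap} holds for every order of the cells and all values of
their parameters. The spectrum of \eqref{eq:dilation} is symmetric about zero, so
$\sigma=1$ is an interior generalized singular value.

\subsection{The starting vector and the tail}

Put $i_0=\lceil(6\delta)^{-1}\ln(\sqrt2/\eps_0)\rceil$. For $\Delta\ge0$, a
\emph{$\Delta$-chain} consists of three parts, in this order:
\begin{itemize}
\item a \emph{head} of $i_0+1$ gates with $t=0$;
\item a \emph{middle} of arbitrary cells of total length at most $\Delta+2$;
\item a \emph{tail} of $\lceil(6\delta)^{-1}\rceil$ gates with $t=0$.
\end{itemize}
Let $x_0$ agree with $x$ at all nodes up to and including the node $f_1$ of the last
gate of the head, and let it vanish elsewhere. Its nonzero entries depend only on
the head.

\begin{proposition}\label{prop:tail}
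For a $\Delta$-chain the triple $(A,B,x_0)$ is admissible. If $z$ vanishes on all
variables of the tail, then
\begin{equation}\label{eq:tail}
 \sin\angle_G(z,x)\ge0.29\,\eps_0\,e^{-\eta\Delta}
 \qquad\text{for } G=M,\ I,\ A^TA,\ B^TB .
\end{equation}
The bound remains true if another pair is added as a direct summand and $x$ is
extended by zeros.
\end{proposition}

\begin{proof}
Let $\Theta_i=\sum_{j>i}\|\xi^{(j)}\|^2$. By \eqref{eq:c1}, $\|\xi^{(j)}\|^2$ lies
between $2$ and $3e^{0.12}$ times $\int_{T_{j-1}}^{T_j}e^{-2\eta y}\,dy$. The tail
has length at least $1/\eta$. Therefore, if $i=0$ or cell $i$ precedes the tail,
then $0.86\le\eta e^{2\eta T_i}\Theta_i\le1.7$, and consequently
\begin{equation}\label{eq:ratio}
 \tfrac12e^{-2\eta T_i}\le\Theta_i/\Theta_0\le2e^{-2\eta T_i}.
\end{equation}

At $x$ both $\cA_j$ and $\cB_j$ equal $L^{-2}\|\xi^{(j)}\|^2$. The vector $x-x_0$
vanishes on the first $i_0$ cells and equals $x$ on the cells after the head. In cell
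$i_0+1$ it has $g=0$ and $(Qf)_1=(Qf)_3=0$. By \eqref{eq:gate} with $t=0$, the value
of $\cA+\cB$ there is at most $2L^{-2}\|\xi^{(i_0+1)}\|^2$. Hence
\[
 \sin^2\angle_M(x_0,x)\le\Theta_{i_0}/\Theta_0\le2e^{-12\delta i_0}\le\eps_0^2 ,
\]
which is (c).

Let cell $i$ be the last one before the tail. For every scalar $c$, the vector
$x-cz$ equals $x$ on the tail. So $\sin^2\angle_G(z,x)\ge\Theta_i/\Theta_0$ for
$G=M,A^TA,B^TB$. For $G=I$ the lower bound is $\Theta_i/(2\Theta_0)$, because joints
are counted twice in $\Theta_i$. By \eqref{eq:ratio}, all four sines are at least
$\frac12e^{-\eta T_i}$. Finally,
\[
 \eta T_i\le6\delta(i_0+1)+2\eta+\eta\Delta\le\ln(\sqrt2/\eps_0)+0.18+\eta\Delta ,
\]
and $e^{-0.18}/(2\sqrt2)>0.29$. A direct summand only adds a nonnegative term to
$\|x-cz\|_G^2$.
\end{proof}

\section{Lower bounds for the inner and outer iterations}\label{sec:lower}

By Proposition~\ref{prop:tail}, it suffices to keep the method away from the tail
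with a middle that is as short as possible.

\subsection{Adaptive shifts}

\begin{theorem}\label{thm:det}
Let $N$ be a positive integer. Consider a deterministic method that performs at most
$N$ outer and inner iterations in total. For every sufficiently large $n$ there is an
admissible triple with $m=p=2n$ and $\sigma=1$ on which
\begin{equation}\label{eq:det}
 \sin\angle_M(\tilde x,x)\ge\frac{\eps_0}4\exp(-1350\,\delta\,\Gamma),
\end{equation}
where $\Gamma$ is the count \eqref{eq:Gamma} of the run on this triple. The same bound
holds for $\sin\angle(\tilde x,x)$, $\sin\angle(A\tilde x,u)$ and
$\sin\angle(B\tilde x,v)$. It also holds with $\tilde x$ replaced by any linear
combination of the vectors in $\R^n$ that were submitted or received.
\end{theorem}

\begin{proof}
The pair will be $A=O_A\hat AO^T$, $B=O_B\hat BO^T$ with orthogonal $O_A,O_B,O$. Here
$(\hat A,\hat B)$ is the direct sum of the pair of a $\Delta$-chain and the pair
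$(\frac35I,\frac45I)$, with zero rows inserted. The second summand has $M=I$ and the
eigenvalue $-7/25$, so it does not affect admissibility. We call its rows and columns
\emph{spare}. Coordinates of the chain are numbered from the front and spare ones
from the back.

We choose the middle of the chain and the columns of $O_A,O_B,O$ during the run. A
coordinate is \emph{exposed} once its column has been chosen. Initially we build the
head and expose its variables, which fixes the starting vector.

When the method submits a vector, we expose a spare coordinate with a fresh index. We
choose its column so that the submitted vector lies in the span of the chosen columns
of the relevant orthogonal matrix. The preimage of the vector is then known and is
supported on exposed coordinates. We multiply it by the unrotated matrix and expose the
support of the result, choosing any new columns subject only to orthonormality. Then we
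return the image of the result.

The answer does not depend on cells built later, provided that the non-spare support of
the preimage consists of rows of built cells, or of variables of built cells other than
the last joint. The following rules ensure this. They also ensure that, after each
stage, every exposed non-spare coordinate belongs to a built cell.

\emph{First stage.} Append one slow cell with $t=0$. The new last joint is not exposed,
so the products with $A$ and $B$ are determined. They are supported on built and spare
rows. The products with $A^T$ and $B^T$ are then determined as well, and they are
supported on built and spare variables.

\emph{Shifted second stage.} Append a slow cell matched to $S$ before each of the inner
iterations $1,L+1,2L+1,\dots$ that takes place. Give level $0$ to the variables built
before this stage. In the $c$th new cell, give level $(c-1)L+i$ to $f_i$ and $g_i$. By
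\eqref{eq:slow}, $S$ couples only equal or adjacent levels. By induction, the input of
the $k$th inner iteration is supported on spare coordinates and on levels at most $k-1$.
The last joint has level $L\lceil k/L\rceil\ge k$, as required.

\emph{Definite second stage.} Append a slow cell with $t=0$ before each of the first $L$
inner iterations. If there is an $(L+1)$st, append a gate matched to $S$ before it, and
append nothing afterwards. By \eqref{eq:gate}, the spare coordinates, the variables
built before the gate and the node $f_1$ of the gate span an invariant subspace of $S$.
So the last joint of the gate is not exposed in this stage.

When the method stops, treat $\tilde x$ as a submitted vector but perform no product.
Append one more slow cell and then the tail. No variable of the tail has been exposed.
Declare the unused columns spare and complete the three orthogonal matrices. Each
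iteration builds at most one cell and uses at most $3s$ spare indices, so a sufficient
value of $n$ can be fixed beforehand. All answers agree with the final pair. Since the
method is deterministic, we have described its run on that pair.

The middle has length at most $\Delta+1$, where
\[
 \Delta=\sum_{i\ \mathrm{shifted}}\Big(2+\frac{k_i}L\Big)
 +\sum_{i\ \mathrm{definite}}\big(1+2\min\{k_i,L\}\big).
\]
From $\eta=6\delta/L$ and $L\ge\kappa/15$ we obtain $\eta\Delta\le1350\,\delta\,\Gamma$.
Every vector named in the theorem has a preimage that vanishes on the tail. All the
assertions now follow from \eqref{eq:tail}.
\end{proof}

Theorem~\ref{thm:det} holds even if the method is told $\sigma$, and $\eps_0$ may be
arbitrarily small. We next apply it to the algorithm of \cite{hj}.

\begin{corollary}\label{cor:cpf}
Let $0<\eps<\eps_0/4$. Consider CPF-JDGSVD for one component, with unpreconditioned
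MINRES and any deterministic rules for the shifts, the restarts and the inner stopping
tests. The rules may use the computed quantities and the norms $\|A\|_1$ and $\|B\|_1$.
Then there is an admissible triple on which no approximation with
$\sin\angle_M(\tilde x,x)\le\eps$ is produced before \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
Suppose first that the two $1$-norms are replaced by given numbers. Stop the algorithm
just before an iteration that would make \eqref{eq:main} true. This is a method with a
bounded number of iterations, and
$1350\,\delta\,\Gamma<\ln(\eps_0/(4\eps))$ in every run. Its approximations are linear
combinations of submitted vectors, so Theorem~\ref{thm:det} applies.

To make the given numbers correct, add a direct summand $(\frac35W,\frac45W)$ on which
$x_0$ vanishes, where $W$ is orthogonal of order $6n$ and has a constant column. The
iterates vanish on this summand. The first summands have $1$-norms at most $\sqrt{2n}$,
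and $\|W\|_1=\sqrt{6n}$. Hence $\|A\|_1=\frac35\sqrt{6n}$ and
$\|B\|_1=\frac45\sqrt{6n}$, whatever happens during the run.
\end{proof}

\subsection{A fixed shift and randomized methods}

The preceding proof fits the pair to the choices of the method. When the shift is
prescribed, as in the fixed-target correction equation of \cite{hj}, the chain can be
built in advance and hidden by random rotations.

We use the following standard consequence of the invariance of Haar measure; see
\cite{chewi} and \cite[Lemma~3]{shamir}. Suppose that independent Haar orthogonal
matrices $V_l$ are accessed by adaptive products with $V_l$ and $V_l^T$. The history
determines each $V_l$ on a subspace $\mathcal E_l$. Conditionally on the history, the
restrictions $V_l:\mathcal E_l^\perp\to(V_l\mathcal E_l)^\perp$ are independent and
uniformly distributed isometries.

\begin{theorem}\label{thm:rand}
Fix $\theta\ge0$, a block size $s$, integers $K,N\ge0$ and a number $\rho>0$. There is a
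probability distribution on admissible triples of one size with the following property.
Let a randomized method perform at most $K$ outer iterations and at most $N$ inner
iterations, all with $S=A^TA-\theta^2B^TB$. Then, with probability at least $1-\rho$,
\[
 \sin\angle_M(\tilde x,x)\ge\frac{\eps_0}4
 \exp\Big(-1350\,\delta\Big(\frac K\kappa+\frac N{\kappa^2}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Put $\Delta=N/L+2K$. Take the $\Delta$-chain whose middle consists of
$J_1=\lceil N/L\rceil+2K+1$ slow cells matched to $S$. Give level $0$ to the variables of
the head, level $(c-1)L+i$ to $f_i$ and $g_i$ in the $c$th middle cell, and level
$\Lambda=LJ_1$ to the variables of the tail. Give each row the highest level in its cell.

Replace $A$ and $B$ by $A\otimes I_R$ and $B\otimes I_R$, so that each coordinate becomes
a block in $\R^R$. Delete all but the first column of the block of $h_0$. The result is
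the direct sum of the chain, which carries $x_0$, and $R-1$ copies without $h_0$. It is
admissible by Propositions~\ref{prop:gap} and~\ref{prop:tail}. Let $V_1,\dots,V_\Lambda$
be independent Haar orthogonal matrices of order $R$. Rotate every row and column block of
level $l\ge1$ by $U_l=V_l\cdots V_1$, and put $U_0=I$. This defines the distribution. The
vector $x_0$ is unchanged, and in a block of level $l$ the first summand occupies the
direction $w_l=U_le_1$.

We may fix the random seed of the method. Each block of the rotated matrices is a known
scalar times some $U_lU_{l'}^T$, which is a product of consecutive factors $V_j$ or its
transpose. So the run can be simulated by at most $\nu$ products of the form $V_lv$
(forward) or $V_l^Tv$ (backward), where $\nu$ does not depend on $R$ or on the method.

Let the \emph{front} $\lambda$ start at $0$ and increase by one at each forward product
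with $V_{\lambda+1}$. By \eqref{eq:slow}, an inner iteration applies only single factors
to the submitted blocks. We apply them in decreasing order of $l$, so that $\lambda$
increases by at most one. In a product with $A$ and $B$, the $c$th middle cell uses only
the factors $V_l$ with $(c-1)L<l\le cL$. We process the cells in decreasing order, so that
$\lambda$ increases by at most $L$. The same holds for $A^T$ and $B^T$. Hence
$\lambda\le N+2LK<\Lambda$ throughout.

Let $R>\nu$, let $\Pi_l$ be the orthogonal projector onto $V_l\mathcal E_l$, and let $\E'$
denote expectation given the history. If $l\ge1$ and the unit vector $v$ is determined by
the history, then
\begin{equation}\label{eq:overlap}
 \E'(v^Tw_l)^2\le\|\Pi_lv\|^2\,\E'\|\Pi_lw_l\|^2+\frac1{R-\nu}.
\end{equation}
To see this, condition also on all $V_j$ with $j\ne l$. Then $w_{l-1}$ and
$(\Pi_lv)^Tw_l$ are determined. The remaining part of $v^Tw_l$ is the inner product of
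$w_{l-1}$ with $V_l^T(I-\Pi_l)v$. The latter vector is uniform on a centered sphere of
radius at most one in $\mathcal E_l^\perp$. So that part has mean zero and second moment
at most $1/(R-\nu)$, which gives \eqref{eq:overlap}.

Consider $\Psi=\sum_{l>\lambda}\|\Pi_lw_l\|^2$, which is initially zero. A product whose
result is already known cannot increase $\Psi$. In any other product we may assume that
$v$ is a unit vector orthogonal to the subspace on which the result is known. There are
three cases.
\begin{itemize}
\item A backward product with $V_l^T$ increases $\Psi$ by at most $(v^Tw_l)^2$, and
$\Pi_lv=0$.
\item A forward product with $l\le\lambda+1$ does not increase $\Psi$, because the $l$th
term is absent from the new sum.
\item A forward product with $l\ge\lambda+2$ increases $\Psi$ by
$((V_lv)^Tw_l)^2=(v^Tw_{l-1})^2$, and $l-1>\lambda$.
\end{itemize}
By \eqref{eq:overlap}, the conditional expected increase is always at most
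$\E'\Psi+1/(R-\nu)$. Therefore $\E\Psi\le(2^\nu-1)/(R-\nu)$ at the end of the run.

Normalize $\|\tilde x\|=1$. Obtain $z$ from $\tilde x$ by removing the component along
$w_\Lambda$ from each block of the tail. Applying \eqref{eq:overlap} to these blocks gives
$\E\|\tilde x-z\|^2\le2^\nu/(R-\nu)$. The vector $z$ vanishes on the tail of the first
summand. By \eqref{eq:tail}, (a) and the triangle inequality for sines,
\[
 \sin\angle_M(\tilde x,x)\ge0.29\,\eps_0e^{-\eta\Delta}-\kappa\|\tilde x-z\| .
\]
For large $R$, Markov's inequality bounds the last term by $0.04\,\eps_0e^{-\eta\Delta}$
with probability at least $1-\rho$. Since
$\eta\Delta\le1350\,\delta(K/\kappa+N/\kappa^2)$, the theorem follows.
\end{proof}

\section{Sharpness of the lower bounds}\label{sec:sharp}

We now show that each of the three terms in \eqref{eq:Gamma} has the right weight. The
ingredients are classical: a simplified Newton iteration for the eigenvector
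(cf.\ \cite{peters}), Chebyshev polynomials, and inexact solves with the definite matrix
of the pencil (cf.\ \cite{zha,ge}). We give the details in order to avoid extra factors of
$\log\kappa$.

\subsection{A simplified Newton iteration}

Let $(A,B,x_0)$ be admissible, normalize $\|x_0\|_M=1$, and put
\[
 y=Mx_0,\qquad F=H+\delta yy^T,\qquad \Phi(z)=Hz+\delta(y^Tz-1)Mz .
\]
Let $\mathsf T_d$ be the Chebyshev polynomial of odd degree $d$. Define the polynomials
$\varphi$ and $\psi$ by
\[
 \varphi(\lambda)=\pm\frac{2\,\mathsf T_d(\lambda/2)}{d\lambda}=1-\lambda\psi(\lambda),
\]
with the sign chosen so that $\varphi(0)=1$. Then $|\lambda\varphi(\lambda)|\le2/d$ on
$[-2,2]$.

\begin{proposition}\label{prop:newton}
Let $C$ be symmetric positive definite, let the eigenvalues of $CM$ lie in $[\gamma,4/3]$
with $\gamma>0$, and let $d\ge18/(\gamma\delta)$ be odd. Then the iteration
\[
 z_0=x_0,\qquad z_{j+1}=z_j-\psi(CF)\,C\,\Phi(z_j)
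\]
satisfies $\sin\angle_M(z_j,x)\le2^{-j}$.
\end{proposition}

\begin{proof}
Replace $z$, $H$ and $C$ by $M^{1/2}z$, $M^{-1/2}HM^{-1/2}$ and $M^{1/2}CM^{1/2}$. We may
thus assume that $M=I$, $y=x_0$, $\|H\|\le1$ and $\gamma I\preceq C\preceq\frac43I$. Let
$\|x\|=1$. The eigenvalues of $H+\delta xx^T$ have modulus at least $0.95\delta$, and
$\|yy^T-xx^T\|\le1/20$. Hence $\|F^{-1}\|\le10/(9\delta)$.

Put $Y=\psi(CF)C$ and $G=C^{1/2}FC^{1/2}$. Then $\|G\|\le2$ and
\[
 I-YF=\varphi(CF)=F^{-1}C^{-1/2}\,G\varphi(G)\,C^{-1/2}.
\]
It follows that $\|I-YF\|\le20/(9\gamma\delta d)\le1/8$ and $\|Y\|\le5/(4\delta)$.

The vector $z_*=(1-\mu/\delta)x/(y^Tx)$ satisfies $\Phi(z_*)=0$, $\|z_*\|\ge0.95$ and
\[
 \|z_*-y\|\le\tan\angle(y,x)+\frac{1}{20\,|y^Tx|}\le0.105 .
\]
Direct expansion gives
\[
 \Phi(z)=\big(F-\mu I+\delta(z-y)y^T\big)(z-z_*).
\]
If $\|z_j-z_*\|\le0.105$, then $\|z_j-y\|\le0.21$, and so
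\[
 \|z_{j+1}-z_*\|\le\Big(\frac18+\frac54(0.05+0.21)\Big)\|z_j-z_*\|
 \le\frac12\|z_j-z_*\| .
\]
The result follows by induction, since $\sin\angle(z_j,x)\le\|z_j-z_*\|/\|z_*\|$.
\end{proof}

\subsection{The optimal number of outer iterations}

Consider deterministic methods with $s=1$ that perform at most $k$ inner iterations in each
outer iteration and achieve $\sin\angle_M(\tilde x,x)\le\eps$ on all admissible triples of
all dimensions. Let $K_{\rm all}(k)$ be the least worst-case number of outer iterations of
such a method. Let $K_{\rm sh}(k)$ be the same quantity when all iterations must be shifted.
We write $\asymp$ for equality up to absolute constant factors.

\begin{theorem}\label{thm:sharp}
Let $\eps_0=1/20$ and $0<\eps\le10^{-3}$, and let $k$ be an integer with
$1\le k\le\kappa^2/\delta$. Then
\[
 K_{\rm sh}(k)\asymp\frac{\ln(1/\eps)}{\delta}\,\min\Big\{\kappa,\frac{\kappa^2}k\Big\},
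 \qquad
 K_{\rm all}(k)\asymp\frac{\ln(1/\eps)}{\delta}\times
 \begin{cases}
 \kappa/k,& k\le\kappa,\\
 1,&\kappa\le k\le\kappa^2,\\
 \kappa^2/k,&k\ge\kappa^2 .
 \end{cases}
\]
For $k\le\kappa$, the order of $K_{\rm sh}(k)$ is attained without any inner iterations.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:det}, a successful method with a bounded number of outer iterations has
a run with
\[
 \Gamma\ge\frac{\ln(1/(80\eps))}{1350\,\delta}\ge\frac{\ln(1/\eps)}{4050\,\delta}.
\]
A shifted outer iteration contributes at most $2\max\{1/\kappa,k/\kappa^2\}$ to $\Gamma$. A
definite one contributes at most $2\min\{k/\kappa,1\}$. This gives both lower bounds.

For the upper bounds, compute $y$ in one outer iteration and take
$\lceil\log_2(1/\eps)\rceil$ steps of Proposition~\ref{prop:newton}. A step needs one
evaluation of $\Phi$, at most $d$ products with $H$ and at most $d$ products with $C$. The
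first stage of an outer iteration provides both $Hz$ and $Mz$ for one vector $z$.

First take $C=I$ and $\gamma=\kappa^{-2}$, so that $d=\OO(\kappa^2/\delta)$. With shifted
inner iterations $S=H$, a step takes $\OO(1+d/k)=\OO(\kappa^2/(k\delta))$ outer iterations.

Next let $I-CM$ be the Chebyshev residual polynomial in $M$ of degree $\lceil\kappa\rceil$
for the interval $[\kappa^{-2},1]$. Its norm is at most
$2((\kappa-1)/(\kappa+1))^\kappa\le2e^{-2}<1/3$. So we may take $\gamma=2/3$ and
$d=\OO(1/\delta)$, and a product with $C$ costs at most $\kappa$ products with $M$. Without
inner iterations, a step takes $\OO(\kappa/\delta)$ outer iterations. With definite inner
iterations $S=M$, it takes $\OO((1+\kappa/k)/\delta)$. Choosing the best permitted option
proves the upper bounds.
\end{proof}

Theorem~\ref{thm:sharp} separates the two kinds of inner iteration. At $k\approx\kappa$,
definite inner iterations reduce the worst-case number of outer iterations by a factor of
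order $\kappa$, while the total number of products remains
$\OO(\kappa\delta^{-1}\log(1/\eps))$. Shifted ones reduce it by at most a constant factor.
Moreover, a method that performs exactly $k$ shifted inner iterations in every outer
iteration needs, in the worst case,
\[
 \Omega\big(\min\{k,\kappa\}\cdot\kappa\,\delta^{-1}\log(1/\eps)\big)
\]
products. This exceeds the cost of the method without inner iterations by a factor of order
$\min\{k,\kappa\}$.

\section{Conclusions}\label{sec:concl}

We have shown that the factor $\kappa^2$ in the condition number bound of Huang and Jia
reflects a real cost of shifted inner iterations for interior GSVD components. In the
matrix-free model, no deterministic choice of shifts, extraction, restarting or stopping
criteria avoids it in the worst case, unless the number of outer iterations is of order
$\kappa\delta^{-1}\log(1/\eps)$. With that many outer iterations the inner ones are
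unnecessary. To improve on CPF-JDGSVD in this sense, one must change what the inner
iterations can access: the definite matrix $M$, the separate products with $A$ and $B$, or a
preconditioner built from their entries.

The results concern the worst case in exact arithmetic, and the constants have not been
optimized. They do not predict the performance on a particular matrix pair. For randomized
methods we have proved the lower bound only for a prescribed shift. Whether randomly chosen
shifts can beat \eqref{eq:main} remains open.

\end{document}
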